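\documentclass[a4paper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\myparagraph}[1]{\noindent\textbf{\emph{#1}}.}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vo}{\mathbf{0}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
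\newcommand{\trp}{\mathsf{T}}

\title{Directed Bearing-Only Consensus by Mean Width:\\
A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Karimian and Tron that agents moving along the sum
of the bearings of their neighbors reach consensus if the sensing graph has a
globally reachable node. Read as a statement about all Filippov solutions, the
theorem is false, as a four-agent example shows. We give a short elementary
proof, for every such graph and every dimension, for solutions that obey an
averaged form of the control law at collisions. These include all
Carath\'eodory solutions, and all Filippov solutions whose collisions are of
the kind treated in the original proof. For these solutions consensus is
reached in finite time, with a bound of optimal order. Finally, we show that
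every limit of Gaussian smoothings of the controller is a Filippov solution
that reaches consensus in finite time, and that such a limit exists from every
initial state.
\end{abstract}

\section{INTRODUCTION}

In bearing-only consensus, a group of agents must meet at one point although
each of them knows only the directions of its neighbors. A natural controller
adds up the unit vectors in these directions. On the line this is the signum
protocol, which converges in finite time on connected undirected graphs
\cite{chen2011}; see also \cite{cortes2006}. Karimian and Tron
\cite{karimian2019} studied the controller in any dimension. Their main
theorem asserts asymptotic consensus on every directed graph with a globally
reachable node, and they conjecture finite-time convergence on strongly
connected graphs.

The controller is discontinuous at collisions, so the notion of solution
matters. Wei et al.\ \cite{wei2015} showed that Filippov solutions of signum
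protocols can drift along the consensus subspace. Li, Wang and Li
\cite{li2025} characterized the weighted directed graphs on which all
solutions of the scalar protocol reach consensus, and found that strong
connectivity is not enough. They relax each sign independently, which admits
more solutions than the definition used in \cite{karimian2019}.

\myparagraph{Paper motivation}
The argument in \cite{karimian2019} takes the diameter of the formation as a
Lyapunov function. It uses Clarke gradients, set-valued Lie derivatives, a
case analysis of ties and a non-smooth invariance principle, and it gives no
rate. It also omits collisions in which every agent involved has a neighbor at
its own position. We seek a proof that needs none of these tools and accounts
for collisions explicitly.

\myparagraph{Paper contributions}
The omitted case cannot be repaired: there are stationary Filippov solutions
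outside consensus (Proposition~\ref{prop:counter}). We therefore do not prove
the statement for all Filippov solutions. Keeping the original assumption on
the graph, and for all dimensions and initial states, we prove the stronger
conclusion of finite-time consensus for two classes of solutions.

The main result is Theorem~\ref{thm:main}, on \emph{balanced} solutions, which
include the Carath\'eodory solutions and allow the collisions treated in
\cite{karimian2019}. Its proof differentiates the width of the formation in
one direction and then averages over directions. Theorem~\ref{thm:limit} is a
supplement, not needed for Theorem~\ref{thm:main}. It treats limits of
smoothed controllers and so provides a convergent Filippov solution from every
initial state, with no hypothesis on collisions.

The closest earlier argument is that of Bellaiche and Bruckstein
\cite{bellaiche2015}. They proved finite-time gathering for another
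bearing-only rule, in the plane and with mutual visibility, using the
perimeter of the convex hull. Our Lyapunov function is the mean width, which
in the plane is proportional to that perimeter. Its use to obtain a uniform
rate of decrease goes back to work on the length of steepest descent curves
and self-contracted curves \cite{manselli1991,daniilidis2015}. The width in a
single direction is the usual max--min function of scalar consensus, used for
instance in \cite{li2025}.

\section{NOTATION AND PRELIMINARIES}

\subsection{General notation}
The agents move in $\R^d$, with Euclidean norm $\|\cdot\|$. We write $\Prob$
and $\Ex$ for probability and expectation. If $\vg$ is a standard Gaussian
vector in $\R^d$ and $\vu$ is a unit vector, then $\vg^\trp\vu$ has variance
one and density below $1/2$. Hence
\begin{equation}
\Ex|\vg^\trp\vu|\le 1,\qquad \Prob(|\vg^\trp\vu|\le s)\le s\quad(s\ge0).
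\label{eq:gauss}
\end{equation}

\subsection{Graphs and formations}
The sensing graph $\cG=(\cV,\cE)$ has nodes $\cV=\{1,\dots,n\}$, and the
neighbors of $i$ form the set $\cN_i^+=\{j:(i,j)\in\cE\}$. An edge $(i,j)$ is
\emph{one-way} if $(j,i)\notin\cE$. The state is
$\vx=(\vx_1,\dots,\vx_n)\in\R^{nd}$. With $d_{ij}=\|\vx_j-\vx_i\|$, the
\emph{bearing} $\vu_{ij}$ is $(\vx_j-\vx_i)/d_{ij}$ if $d_{ij}>0$ and $\vo$
otherwise. A \emph{cluster} is a maximal set of agents with the same position.
The \emph{consensus subspace} $\cJ$ consists of the states with a single
cluster.

\subsection{Discontinuous systems}
Let $\cX$ be a bounded measurable vector field, and let $\vx(t)$ be a locally
absolutely continuous curve on $[0,\tau)$, where $\tau\le\infty$. The curve is
a \emph{Carath\'eodory solution} if $\dot\vx=\cX(\vx)$ for almost every $t$.
It is a \emph{Filippov solution} \cite{filippov1988} if, for almost every $t$,
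\begin{equation}
\dot\vx\in\cK[\cX](\vx)=\bigcap_{\rho>0}\ \bigcap_{N\text{ null}}
\overline{\mathrm{co}}\;\cX\big(\mathbb B(\vx,\rho)\setminus N\big).
\label{eq:filippov}
\end{equation}
Here $\mathbb B(\vx,\rho)$ is an open ball and $\overline{\mathrm{co}}$
denotes the closed convex hull. This is the definition used in
\cite{karimian2019}.

\section{BEARING-ONLY CONSENSUS}

We study the controller
\begin{equation}
\dot\vx_i=\cX_i(\vx)=\sum_{j\in\cN_i^+}\vu_{ij}
\label{eq:law}
\end{equation}
under the hypothesis of \cite{karimian2019}.

\begin{assumption}\label{as:root}
Some node $r$ can be reached from every node of $\cG$ by a directed path.
\end{assumption}

Throughout, $l$ is the length of any closed polygon through all the initial
positions. We first settle the meaning of \eqref{eq:law} at collisions, and
then prove convergence.

\subsection{Collisions}

The next example averages nearby values of the field on three coincident
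agents, as the drifting solutions of \cite{wei2015} do.

\begin{proposition}\label{prop:counter}
In every dimension, there is a graph satisfying Assumption~\ref{as:root} for
which \eqref{eq:law} has a constant Filippov solution outside $\cJ$.
\end{proposition}
\begin{proof}
Take the edges $(1,2),(2,3),(3,1),(1,4)$, so that $r=4$. Let $\ve$ be a unit
vector and $\vx=(\vo,\vo,\vo,\ve)$. For $0<s<1$,
\begin{align*}
\cX(\vo,-s\ve,-2s\ve,\ve)&=(\vo,-\ve,\ve,\vo),\\
\cX(\vo,-s\ve,s\ve,\ve)&=(\vo,\ve,-\ve,\vo).
\end{align*}
The field is continuous at both states, and both tend to $\vx$ as $s\to0$. So
$\cK[\cX](\vx)$ contains both values, and hence their midpoint $\vo$.
\end{proof}

When an agent meets a neighbor, the proof in \cite{karimian2019} takes the
Filippov velocity of that neighbor to be single-valued. This is justified if
the neighbor has no neighbor of its own in the cluster, but a collapsed cycle
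contains no such agent. Some condition at collisions is thus necessary. We ask
only that the control law hold on average over a suitable part of each
cluster.

\begin{definition}\label{def:balanced}
A locally absolutely continuous curve is a \emph{balanced solution} of
\eqref{eq:law} if, for almost every $t$ with $\vx(t)\notin\cJ$, every cluster
$C$ has a nonempty subset $S_C$ such that no edge goes from $S_C$ to
$C\setminus S_C$ and
\begin{equation}
\sum_{i\in S_C}\dot\vx_i=\sum_{i\in S_C}\cX_i(\vx).
\label{eq:balance}
\end{equation}
\end{definition}

For a cluster of one agent this is just \eqref{eq:law}. Every Carath\'eodory
solution is balanced, with $S_C=C$. Balanced Filippov solutions are discussed
in Section~\ref{sec:filippov}.

\subsection{Directed graphs}

An agent that is extreme in some direction is never pulled outward in that
direction. It may be pulled inward very slowly, but only if its bearings are
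almost orthogonal to the direction, and few directions are like that.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:root}, along every balanced solution of
\eqref{eq:law} the diameter $\max_{i,j}d_{ij}$ is nonincreasing, and
$\vx(t)\in\cJ$ for every $t\ge nl$ in the domain of the solution.
\end{theorem}
\begin{proof}
The width in the direction $\vg\in\R^d$,
\[
w(\vg,t)=\max_{p,q\in\cV}\vg^\trp\big(\vx_p(t)-\vx_q(t)\big),
\]
is locally absolutely continuous in $t$. Wherever the derivatives exist,
\begin{equation}
\dot w=\vg^\trp(\dot\vx_p-\dot\vx_q)\quad
\text{for \emph{every} maximizer }(p,q),
\label{eq:touch}
\end{equation}
because $w-\vg^\trp(\vx_p-\vx_q)$ has a minimum at that time. Likewise
$\dot w=0$ where $w=0$.

Fix a time with $\vx(t)\notin\cJ$ at which the sets $S_C$ exist. If a cluster
$C$ does not contain $r$, a path from $S_C$ to $r$ has an edge leaving $S_C$.
That edge leaves $C$, so its bearing $\vu_C$ is a unit vector. Put
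\[
\mu(\vg)=\min_{C\not\ni r}\frac{|\vg^\trp\vu_C|}{|S_C|}.
\]
Suppose $w(\vg,t)>0$, which holds for almost every $\vg$. Let $P\ne Q$ be
clusters on which $\vg^\trp\vx_i$ is largest and smallest. Then
$\vg^\trp\vu_{ij}\le0$ for $i\in P$ and $\vg^\trp\vu_{ij}\ge0$ for $i\in Q$.
Average \eqref{eq:touch} over $p\in S_P$ and $q\in S_Q$ and use
\eqref{eq:balance}. Since one of $P,Q$ does not contain $r$,
\begin{equation}
\dot w=-\!\!\sum_{C\in\{P,Q\}}\frac1{|S_C|}\sum_{i\in S_C}
\sum_{j\in\cN_i^+}|\vg^\trp\vu_{ij}|\le-\mu(\vg).
\label{eq:decay}
\end{equation}
Thus every width is nonincreasing, and so is the diameter
$\max_{\|\vg\|=1}w(\vg,t)$.

Now let $\vg$ be standard Gaussian. By \eqref{eq:gauss} and the union bound,
$\Prob(\mu\le s)\le\sum_C|S_C|s\le ns$. Therefore
\[
\Ex\mu\ge\int_0^{1/n}(1-ns)\,ds=\frac1{2n}.
\]
Let $W(t)=\Ex\,w(\vg,t)$ be the mean width. The projection of a closed polygon
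covers its range at least twice, so \eqref{eq:gauss} gives $W(0)\le l/2$. If
$\vx(T)\notin\cJ$, then $\vx(t)\notin\cJ$ on $[0,T]$. Integrating
\eqref{eq:decay} and using Fubini's theorem, we get
\[
0<W(T)\le\frac l2-\frac T{2n}.
\]
Hence $T<nl$.
\end{proof}

The two conclusions of the theorem give Lyapunov stability of $\cJ$ and global
finite-time convergence to it, within the class of balanced solutions.

\begin{remark}\label{rem:sharp}
For $d\ge2$ the order $nl$ is optimal. In the classical cyclic pursuit from a
regular $n$-gon, the circumradius decreases at the rate $\sin(\pi/n)$. If $l$
is the initial perimeter, the agents first meet at time
\[
\frac l{2n}\csc^2\frac\pi n\ge\frac{nl}{2\pi^2}.
\]
For $n\ge5$ this time exceeds the bound $\frac l{2n}\sec^2\frac\pi n$
conjectured in \cite{karimian2019}. So that bound fails, while the finite-time
part of the conjecture holds for balanced solutions.
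\end{remark}

\subsection{Filippov solutions}\label{sec:filippov}

We now show that a collapsed cycle, as in Proposition~\ref{prop:counter}, is
the only obstruction to consensus for Filippov solutions.

\begin{lemma}\label{lem:filippov}
Let $C$ be a cluster of $\vx$. Suppose that $S\subseteq C$ has no edge to
$C\setminus S$ and contains no one-way edge. Then
$\sum_{i\in S}\vv_i=\sum_{i\in S}\cX_i(\vx)$ for every $\vv\in\cK[\cX](\vx)$.
\end{lemma}
\begin{proof}
In $\sum_{i\in S}\cX_i$, the edges inside $S$ cancel in pairs at every state.
The other edges leave $C$, so the sum is continuous at $\vx$. The claim
follows from \eqref{eq:filippov}.
\end{proof}

The case $|S|=1$ is the kind of collision treated in \cite{karimian2019}.
Hence a Filippov solution with only such collisions is balanced.

\begin{corollary}\label{cor:filippov}
Under Assumption~\ref{as:root}, the conclusions of Theorem~\ref{thm:main} hold
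for every Filippov solution such that, for almost every $t$ with
$\vx(t)\notin\cJ$, no cluster contains a directed cycle with a one-way edge.
In particular, they hold for all Filippov solutions if $\cG$ is undirected,
acyclic, or a directed cycle.
\end{corollary}
\begin{proof}
In the subgraph induced on a cluster $C$, let $S_C$ be a strongly connected
component with no outgoing edge. Every edge inside $S_C$ lies on a cycle in
$C$, so it is not one-way. By Lemma~\ref{lem:filippov} the solution is
balanced.
\end{proof}

This also recovers the finite-time convergence on connected undirected graphs
in \cite{karimian2019}.

\section{SMOOTHED BEARINGS}

Another way to give \eqref{eq:law} a meaning at collisions is to smooth it.
For $\varepsilon>0$ let
$\cX^\varepsilon(\vx)=\Ex\,\cX(\vx+\varepsilon\boldsymbol\xi)$, where
$\boldsymbol\xi$ is standard Gaussian in $\R^{nd}$. This field is smooth and
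bounded uniformly in $\varepsilon$. Let $\vx^\varepsilon$ be its trajectory
from a given initial state. A \emph{limit solution} is a locally uniform limit
of $\vx^\varepsilon$ on $[0,\infty)$ along a sequence $\varepsilon\to0$. By
the Arzel\`a--Ascoli theorem, one exists from every initial state.

Let $\boldsymbol\eta$ be a centered Gaussian vector in $\R^d$ with covariance
$2\mathbf I_d$. The smoothed bearing is the gradient of the smooth, convex,
radial function $\vz\mapsto\Ex\|\vz+\boldsymbol\eta\|$ at
$\vz=(\vx_j-\vx_i)/\varepsilon$. Therefore
\begin{equation}
\cX_i^\varepsilon(\vx)=\sum_{j\in\cN_i^+}\phi(d_{ij}/\varepsilon)\,\vu_{ij},
\label{eq:smooth}
\end{equation}
where $\phi$ is smooth and nondecreasing, $\phi(0)=0$ and $\phi\le1$.
Differentiating the Gaussian density gives
$\phi'(0)=\Ex[\eta_1^2/(2\|\boldsymbol\eta\|)]>0$. So there is $\beta\ge1$,
depending only on $d$, such that
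\begin{equation}
\beta^{-1}\min(s,1)\le\phi(s)\le\beta s\qquad(s\ge0).
\label{eq:phi}
\end{equation}

We repeat the mean width argument, now breaking near ties in favor of agents
that are closer to $r$ in the graph. The offsets used for this form a
geometric sequence, a familiar device in consensus proofs (compare the weights
in \cite{hendrickx2011}).

\begin{theorem}\label{thm:limit}
Under Assumption~\ref{as:root}, every limit solution is a Filippov solution of
\eqref{eq:law} along which the convex hull of the agents is nonincreasing.
From time $\Gamma l$ on, all agents rest at one point, where $\Gamma$ depends
only on $n$ and $d$.
\end{theorem}
\begin{proof}
\emph{1) The inclusion.} This step is standard. For $\vz\in\R^{nd}$ let
$\sigma(\vx)=\max\{\vz^\trp\vv:\vv\in\cK[\cX](\vx)\}$. By
\eqref{eq:filippov}, this is the limit as $\rho\to0$ of the essential supremum
of $\vz^\trp\cX$ on $\mathbb B(\vx,\rho)$. Since $\cX$ is bounded and the
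Gaussian concentrates,
$\limsup\vz^\trp\cX^\varepsilon(\vx^\varepsilon(t))\le\sigma(\vx(t))$. Fatou's
lemma on each time interval, followed by differentiation, gives
$\vz^\trp\dot\vx\le\sigma(\vx)$ almost everywhere. Using a countable dense set
of $\vz$, we obtain \eqref{eq:filippov}.

Let $h(\vg,t)=\max_i\vg^\trp\vx_i(t)$. By \eqref{eq:smooth}, an agent
maximizing $\vg^\trp\vx_i^\varepsilon$ has
$\vg^\trp\dot\vx_i^\varepsilon\le0$. Passing to the limit, $h(\vg,\cdot)$ is
nonincreasing for every $\vg$. So the convex hull is nonincreasing, and it
remains to show that it becomes a point.

\emph{2) A shifted maximum.} Put $K=1+\beta(n\beta+1)$ and choose $\delta>0$
so small that
\[
c=\big(\tfrac13-n\delta\big)\delta K^{-n}-n^2\beta\delta^2>0.
\]
Let $k_i$ be the length of a shortest path from $i$ to $r$, and let
$b_i=\delta K^{-k_i}$. For each $i\ne r$ fix a neighbor $i'$ with
$k_{i'}=k_i-1$, so that $Kb_i=b_{i'}\le\delta$. Define
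\[
h^\varepsilon(\vg,t)=
\max_i\big(\vg^\trp\vx_i^\varepsilon(t)+\varepsilon b_i\big).
\]
In this step, distances and bearings are those of $\vx^\varepsilon(t)$. Call
$\vg$ \emph{bad} at time $t$ if $|\vg^\trp\vu_{ii'}|<\delta$ for some $i\ne r$
with $\vu_{ii'}\ne\vo$. By \eqref{eq:gauss}, this has probability at most
$n\delta$.

Suppose that $p\ne r$ attains the maximum. As in \eqref{eq:touch}, wherever
the derivative exists,
\begin{equation}
\dot h^\varepsilon=\sum_{j\in\cN_p^+}
\phi(d_{pj}/\varepsilon)\,\vg^\trp\vu_{pj}.
\label{eq:hdot}
\end{equation}
Maximality gives $(d_{pj}/\varepsilon)\,\vg^\trp\vu_{pj}\le b_p-b_j$. By
\eqref{eq:phi}, every term of \eqref{eq:hdot} is then at most $\beta b_p$. For
$j=p'$, maximality reads
\[
(d_{pp'}/\varepsilon)\,\vg^\trp\vu_{pp'}\le-(K-1)b_p<0.
\]
If $\vg$ is not bad, it follows that also
$\vg^\trp\vu_{pp'}\le-\delta\le-(K-1)b_p$. By \eqref{eq:phi}, the term $j=p'$
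is then at most $-(K-1)b_p/\beta=-(n\beta+1)b_p$. Hence
\begin{equation}
\dot h^\varepsilon\le
\begin{cases}
n\beta\delta&\text{if $\vg$ is bad},\\
-\delta K^{-n}&\text{otherwise}.
\end{cases}
\label{eq:cases}
\end{equation}

\emph{3) Averaging.} Suppose $\vx(t_0)\notin\cJ$, and choose $q$ with
$\vx_q(t_0)\ne\vx_r(t_0)$. The open half-space
$\{\vg:\vg^\trp(\vx_q(t_0)-\vx_r(t_0))>0\}$ contains a compact set $A$ of
probability at least $1/3$. By uniform convergence there is $t_1>t_0$ such
that, for all small $\varepsilon$ in the sequence, $r$ does not attain
$h^\varepsilon$ anywhere on $A\times[t_0,t_1]$. So \eqref{eq:cases} gives
$\Ex[\mathbf 1_A\dot h^\varepsilon]\le-c$ almost everywhere on $[t_0,t_1]$.
Integrate in time and let $\varepsilon\to0$. Since $h$ is nonincreasing for
$\vg\notin A$ as well, the mean width $W=2\,\Ex h$ satisfies
\[
W(t)\le W(t_0)-2c\,(t-t_0)\qquad(t_0\le t\le t_1).
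\]
Thus the continuous function $W$ has upper right derivative at most $-2c$
wherever it is positive. As $W(0)\le l/2$, it vanishes by time $l/(4c)$.
\end{proof}

\section{CONCLUSIONS}

On a graph with a globally reachable node, the bearing-only controller reaches
consensus in finite time along all balanced solutions and all limit solutions.
In both cases the mean width decreases at a rate bounded away from zero. The
same is not true of all Filippov solutions, because a collapsed directed cycle
can stall. We have not determined the best constant in
Theorem~\ref{thm:main}, nor the exact class of graphs on which every Filippov
solution converges.

\end{document}
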